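# An Approximate Max-Flow Min-Cut Theorem for Batch Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen proved that some ternary predicates with short outer arguments have linear decomposition complexity, but his explicit example, table lookup, gives only $\sqrt n$. We study *batches*, where a predicate is evaluated on many $n$-bit strings with the same $r$ remaining arguments. Consider any acyclic network in which one source holds the strings and one sink needs the answers. For fixed $r$, up to a factor $O(\log^r n)$ in the capacities, the network computes every predicate in large batches exactly when it satisfies the cut conditions for table lookups. Hence information inequalities, applied with the remaining arguments fixed, cannot beat the lookup bound by more than this factor. We also answer a question of Shen about the Kolmogorov complexity version: for random $x,y,z\in\mathbb F_{2^n}$ and logarithmic precision, decomposing $xz+y$ requires $3n-O(\log n)$ bits.

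## 1. Introduction

A typical function of three arguments cannot be assembled from three functions of two arguments unless nearly the whole input is passed between them. This discrete relative of Hilbert's 13th problem follows by counting [1, 2]. It is much harder to name a function for which it is true.

Following Shen [1], define the *decomposition complexity* of $T$ as the least total length of $a$ and $b$ in a representation
$$T(x,y,z)=t(a(x,y),b(y,z)).$$
Think of $y$ as $n$ bits of *data*, and of $x,z$ as *keys*. Shen showed that for keys of length $\log n+O(1)$ some predicates have complexity $\Omega(n)$.

His explicit example is table lookup: $y$ is a $\sqrt n\times\sqrt n$ table and $T=y(x,z)$. For a given table, list the messages $a$ for all $x$ and the messages $b$ for all $z$. This list determines the table, so $|a|+|b|\ge\sqrt n$. The same argument gives $\Omega(n^{1/r})$ for $r$ players who each miss one of $r$ keys [3, 4]. We know of no better lower bound for unrestricted protocols and an explicit predicate with keys of logarithmic length. Shen asks for a better bound, points out that other networks can be considered, and asks what corresponds to his results in Shannon's theory.

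How far can arguments of this kind go? The lookup bound survives batching: for $m$ tables and one pair of keys it becomes $m\sqrt n$. Our main result, Theorem 2, says that lookups give essentially the best bounds with this property, in every acyclic network with one data source and one sink. If the capacities satisfy the cut conditions for $r$-dimensional tables of all shapes, then every predicate can be computed in large batches, without error, after multiplying the capacities by $O(\log^r n)$. This factor does not depend on the size of the network. For fixed $r$ and keys of length $O(\log n)$, batches of polynomial size suffice if we allow a factor $O(n^\varepsilon)$.

In particular, we find the worst-case exponent for batches in every simultaneous message model whose players see the data and some of the keys. It is $1/\tau$, where $\tau$ is the fractional cover number of the sets of missing keys (Theorem 3). These results concern batches with common keys. They do not improve the bounds for a single instance.

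Our starting point is the coded caching scheme of Maddah-Ali and Niesen [5], in a parity-check form close to [6, 7]. The bound for two channels and huge batches (Theorem 1) is a direct adaptation of that scheme. Coded caching has been extended to linear functions of the data [8], to tree networks [9], and to files cut into polynomially many pieces [10].

The new difficulty is that different paths of a network learn different keys in different orders. We handle it by splitting the identity matrix into terms that have *both* small rank and small support, and routing each tensor product of such terms by its own flow. Taking tensor products of telescoping differences is an idea of Smolyak [11]. Amortization was used as a barrier to entropy arguments in secret sharing by Applebaum and Arkis [12].

After an application to cellular automata, we turn in the last section to single instances with long keys. There we give the explicit function that Shen requests for algorithmic information theory.

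## 2. Batch decomposition

We identify the set $\mathbb B^k$ of $k$-bit strings with $\mathbb F_2^k$. Matrices are over $\mathbb F_2$, logarithms are binary, and keys are nonempty. For a predicate $T$, put
$$T^{[m]}(x,(y_1,\dots,y_m),z)=(T(x,y_1,z),\dots,T(x,y_m,z)).$$

### 2.1. Splitting the identity matrix

Let $X=\mathbb B^k$. The strings of a batch will be indexed by the set
$$C=\Bigl\{c\colon X\to\mathbb F_2^k \;:\; \sum_{x\in X}c(x)=0\Bigr\},\qquad |C|=2^{k(2^k-1)}.$$
For $0\le h\le k$, let $I_h(x)$ consist of those $c\in C$ for which $c(x)$ begins with $h$ zeros. These sets decrease as $h$ grows. Since $|X|\ge2$, we have $|I_h(x)|=2^{-h}|C|$.

Consider matrices whose rows and columns are indexed by $X\times C$. Call such a matrix *$h$-local* if its entry in row $(x,c)$ and column $(x',c')$ is zero whenever $c'\notin I_h(x)$.

**Lemma 1.**

**(a)** *There are matrices $M_0=0,M_1,\dots,M_k=\mathrm{Id}$ such that $\operatorname{rank}M_h\le2^h|C|$ and $\mathrm{Id}-M_h$ is $h$-local.*

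**(b)** *Let $L\ge0$ be an integer and $\ell=\min(k,L+1)$. Then $\mathrm{Id}=Z_0+\dots+Z_{\ell-1}$, where every $Z_h$ is $h$-local, and $\operatorname{rank}Z_h\le3\cdot2^h|C|$ whenever $h<L$.*

*Proof.* (a) The cases $h=0$ and $h=k$ are immediate. For the other $h$, let $\sigma(x,c)$ be the function obtained from $c$ by replacing the first $h$ bits of $c(x)$ with zeros. The sum of the values of $\sigma(x,c)$ consists of the erased bits followed by $k-h$ zeros. Therefore $\sigma$ takes at most $2^h|C|$ values, and $c$ can be recovered from $x$ and $\sigma(x,c)$.

Let $M_h$ have a one in row $(x,c)$ and column $(x',c')$ exactly when $\sigma(x,c)=\sigma(x',c')$. It has at most $2^h|C|$ different rows, and its diagonal consists of ones. For a one outside the diagonal we must have $x\ne x'$, and then
$$c'(x)=\sigma(x',c')(x)=\sigma(x,c)(x).$$
This string begins with $h$ zeros, so $c'\in I_h(x)$.

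(b) Put $Z_h=M_{h+1}-M_h$ for $h<\ell-1$, and $Z_{\ell-1}=\mathrm{Id}-M_{\ell-1}$. For $h<\ell-1$, the matrix $Z_h$ is the difference of the $h$-local matrices $\mathrm{Id}-M_h$ and $\mathrm{Id}-M_{h+1}$, and its rank is at most $(2^{h+1}+2^h)|C|$. The last term is $(\ell-1)$-local by (a). If $\ell-1<L$, then $\ell=k$ and $\mathrm{Id}=M_\ell$, so the same rank bound holds for it. ∎

### 2.2. Two channels

Part (a) already suffices for the original network.

**Theorem 1.** *For every predicate $T$ on $\mathbb B^k\times\mathbb B^n\times\mathbb B^k$ and $m=|C|$, the decomposition complexity of $T^{[m]}$ is at most $3m\sqrt n+2k$.*

*Proof.* Both messages include the sender's key. The first sender knows the vector $w(z',c)=T(x,y_c,z')$. If $2^k\le\sqrt n$, it sends all of $w$.

Otherwise choose $h\le k$ with $\sqrt n\le2^h<2\sqrt n$. The first sender transmits $M_hw$, written in a basis of the image of $M_h$. This takes at most $2m\sqrt n$ bits. The second sender transmits the strings $y_c$ with $c\in I_h(z)$, which takes at most $m\sqrt n$ bits.

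From these strings and $x$, the receiver computes $w(z',c')$ for all $z'$ and all $c'\in I_h(z)$. By locality, it obtains the coordinates $(z,c)$ of $(\mathrm{Id}-M_h)w$ for all $c$. Adding the same coordinates of $M_hw$ gives the answers. ∎

## 3. Arbitrary networks

Let $T(y;x)$ be a predicate with data $y\in\mathbb B^n$ and keys $x=(x_1,\dots,x_r)$, where $r\ge1$ and $x_i\in\mathbb B^{k_i}$. Define $T^{[m]}$ as before, and put
$$L=\lfloor\log n\rfloor,\qquad \kappa=k_1+\dots+k_r.$$

A *network* is a directed acyclic graph with edge set $E$, a source, and a different node called the sink. Only the source receives the data. Each node knows a prescribed set of keys, and the sink knows them all. A node knows every key known to its predecessors. (Forwarding the keys would cost at most $\kappa$ bits per edge, whatever the size of the batch.)

Each edge carries a message of fixed length. It is an arbitrary function of the sender's keys and of what the sender receives. The sink must output $T^{[m]}$. We write $W_e$ for the set of indices of the keys that the sender on edge $e$ does *not* know. A *cut* is the set of edges leaving a set of nodes that contains the source but not the sink.

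### 3.1. General upper and lower bounds

Write $h(W)=\sum_{i\in W}h_i$ and $|h|=\sum_i h_i$. A *shape* is an integer vector $h=(h_1,\dots,h_r)$ with $0\le h_i\le k_i$ and $|h|\le L$. The *lookup of shape $h$* regards the first $2^{|h|}$ bits of $y$ as a $2^{h_1}\times\dots\times2^{h_r}$ table. It returns the entry whose $i$th index is given by the first $h_i$ bits of $x_i$.

Nonnegative real capacities $\gamma_e$ satisfy the *cut conditions* if
$$\sum_{e\in D}\gamma_e\,2^{-h(W_e)}\ge1\quad\text{for every shape $h$ and every cut $D$.}\tag{1}$$

**Theorem 2.**

**(Lower bound)** *Suppose that, for some $m\ge1$, the network computes a batch of $m$ lookups of shape $h$ with at most $\gamma_em$ bits on each edge $e$. Then (1) holds for this shape and all cuts.*

**(Upper bounds)** *Suppose that the cut conditions hold. Then for every predicate $T$ the network computes $T^{[m]}$, deterministically and without error, with at most $\Lambda\gamma_em$ bits on each edge $e$, in each of the following cases:*

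*(i) $\Lambda=4(3L+3)^r$ and $m\ge|E|\prod_i2^{k_i2^{k_i}}$;*

*(ii) $\Lambda=4(3\beta)^{r+\kappa/\beta}$ and $m\ge|E|\,2^{2^\beta\kappa}$, where $\beta$ is any positive integer.*

For fixed $r$ and $\varepsilon>0$, and $\kappa=O(\log n)$, a large constant $\beta$ in (ii) gives $\Lambda=O(n^\varepsilon)$ with batches of size $|E|\,n^{O(1)}$.

*Proof.* **(Lower bound)** Consider only keys $x_i$ whose last $k_i-h_i$ bits are zero. For fixed data, the message on $e$ depends only on the keys known to its sender. So it is enough to list it for $2^{|h|-h(W_e)}$ values of these keys.

Given these lists for all $e\in D$, we can simulate the nodes on the sink's side of the cut for every $x$. This recovers all $m2^{|h|}$ table entries. Hence
$$\sum_{e\in D}\gamma_em\,2^{|h|-h(W_e)}\ge m2^{|h|}.$$

**(Upper bounds)** Apply Lemma 1 to each key. We get sets $X_i$, $C_i$, $I_{i,j}(x_i)$ and matrices $Z_{i,j}$ for $0\le j<\ell_i=\min(k_i,L+1)$. In this proof $C$ denotes $C_1\times\dots\times C_r$. We first prove the statement for
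$$\Lambda=4\prod_{i=1}^r(3\ell_i),\qquad m\ge|E|\,|C|.\tag{2}$$

*Splitting the answer.* Consider one group of strings $(y_c)_{c\in C}$. The source knows the vector
$$w\in\bigotimes_i\mathbb F_2^{X_i\times C_i},\qquad w(x',c)=T(y_c;x').$$
Let $R_{x_i}\colon\mathbb F_2^{X_i\times C_i}\to\mathbb F_2^{C_i}$ select the coordinates with first component $x_i$. The vector of answers is
$$\Bigl(\bigotimes_iR_{x_i}\Bigr)w=\sum_hw_h,\qquad\text{where}\quad w_h=\Bigl(\bigotimes_iR_{x_i}Z_{i,h_i}\Bigr)w.$$
The sum is over all $h$ with $0\le h_i<\ell_i$. We deliver each $w_h$ separately.

*Packets.* For each $h$ we construct a shape $g$ and strings $p_V$, called packets, for all $V\subseteq\{1,\dots,r\}$. They will have the following properties.

1. The packet $p_V$ is determined by the data and the keys with indices in $V$.
2. If $V\subseteq V'$, then $p_{V'}$ is determined by $p_V$ and the keys with indices in $V'$.
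3. The packet $p_{\{1,\dots,r\}}$ and the keys determine $w_h$.
4. The packet $p_V$ has a fixed length of at most $3^r2^{g(W)}|C|$, where $W$ is the complement of $V$.

Suppose first that $|h|<L$. Take $g=h$. Every $h_i$ is less than $L$, so we can factor $Z_{i,h_i}=P_iQ_i$ through a space of dimension at most $3\cdot2^{h_i}|C_i|$. Put
$$p_V=\Bigl(\bigotimes_iA_i\Bigr)w,\qquad A_i=\begin{cases}R_{x_i}P_iQ_i,&i\in V,\\ Q_i,&i\notin V.\end{cases}$$
To add an index $i$ to $V$, apply $R_{x_i}P_i$ in the $i$th tensor factor. The final packet is $w_h$ itself. The length of $p_V$ is at most $|C|\prod_{i\in W}(3\cdot2^{h_i})$. So all four properties hold.

Now suppose that $|h|\ge L$. Choose integers $0\le g_i\le h_i$ with $|g|=L$. Let $p_V$ list, in a fixed order, the strings $y_c$ such that
$$c_i\in I_{i,g_i}(x_i)\quad\text{for all }i\in V.$$
To enlarge $V$, delete the strings that no longer qualify. The length is
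$$n\,|C|\,2^{-g(V)}<2^{L+1-g(V)}|C|=2\cdot2^{g(W)}|C|.$$
By locality, $w_h$ depends only on the entries $w(x',c)$ with $c_i\in I_{i,h_i}(x_i)\subseteq I_{i,g_i}(x_i)$ for all $i$. The final packet contains every such $y_c$, so these entries can be computed from it. Again all four properties hold.

Thus $w_h$ can be delivered along *any* path from the source to the sink. Each node passes on the packet that corresponds to the keys it knows. Crossing an edge $e$ costs at most $3^r2^{g(W_e)}|C|$ bits.

*Routing.* Pad the batch with dummy strings and divide it into $N=\lceil m/|C|\rceil$ groups. Then $N\ge|E|$ and $N|C|\le2m$.

Fix $h$ and its shape $g$, and give edge $e$ the capacity $\gamma_e2^{-g(W_e)}$. By (1), every cut now has capacity at least one. The max-flow min-cut theorem provides a flow of value one. Decompose it into at most $|E|$ paths $\pi$ with weights $\varphi_\pi$ summing to one. Since
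$$\sum_\pi\lfloor2N\varphi_\pi\rfloor\ge2N-|E|\ge N,$$
we can assign the groups to paths so that $\pi$ gets at most $2N\varphi_\pi$ groups. This assignment does not depend on the inputs.

Deliver the term $w_h$ of each group along its path. The number of bits sent on $e$ is at most
$$2N\gamma_e2^{-g(W_e)}\cdot3^r2^{g(W_e)}|C|\le4\cdot3^r\gamma_em.$$
Summing over the $\prod_i\ell_i$ choices of $h$ proves (2), and (i) follows.

*Smaller batches.* Cut the keys into at most $r+\kappa/\beta$ pieces of length at most $\beta$. Regard each piece as a separate key, known to the same nodes as before.

Given a shape for the pieces, add up the entries that belong to each original key. The result is a shape for the original keys, with the same sums $h(W_e)$. So the cut conditions still hold, and we may apply (2) to the pieces. Now every $\ell_i$ is at most $\beta$, and $|C|\le2^{2^\beta\kappa}$. This gives (ii). ∎

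**Remark.** The lower bound tolerates errors. Allow shared randomness, and suppose that each output bit is wrong with probability at most $\varepsilon<1/2$ on uniform inputs. Fix the randomness and the unused key bits so that the average error is still at most $\varepsilon$. By Fano's inequality, the listed messages have at least $(1-H(\varepsilon))m2^{|h|}$ bits. So (1) holds with $1-H(\varepsilon)$ on the right.

### 3.2. Bounds for simultaneous messages

Fix nonempty sets $W_1,\dots,W_s\subseteq\{1,\dots,r\}$. Player $j$ sees the data and the keys with indices outside $W_j$. Each player sends one message to a referee, who sees all the keys but not the data. The *fractional cover number* is
$$\tau=\min\{|\xi| : \xi\in\mathbb R_{\ge0}^r,\ \xi(W_j)\ge1\text{ for all }j\}.$$

**Theorem 3.**

**(Upper bounds)** *In sufficiently large batches, every predicate can be computed with $O(n^{1/\tau}\log^rn)$ bits per string. If $\kappa=O(\log n)$, then for every fixed $\varepsilon>0$ the cost $O(n^{1/\tau+\varepsilon})$ per string is achieved with batches of size $n^{O(1)}$.*

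**(Lower bound)** *If all $k_i\ge L$, then some lookup needs $\Omega(n^{1/\tau})$ bits per string in batches of every size.*

*Proof.* (Upper bounds) Join a source that knows no keys to each player by an edge of capacity $n$. Join each player to the referee by an edge of capacity $n^{1/\tau}$.

For every shape $h$ there is a $j$ with $h(W_j)\le L/\tau$, since otherwise $h/\min_jh(W_j)$ would be a fractional cover of weight less than $\tau$. Every cut contains one of the two edges at this player, and either edge contributes at least one to (1). Apply Theorem 2.

(Lower bound) Take an optimal $\xi$ and put $h_i=\lfloor L\xi_i/\tau\rfloor$. This is a shape, and $h(W_j)\ge L/\tau-r$ for all $j$. Apply the lower bound of Theorem 2 to the edges entering the referee. ∎

**Remarks.**

**1.** If each of $r$ players misses a different key, the exponent is $1/r$. So the exponent of [3, 4] is optimal in batches, even for the hardest predicate. If each of $r\ge2$ players sees only their own key, it is $1-1/r$. If five keys form a pentagon and each player misses the two ends of a different side, it is $2/5$.

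**2.** Polynomially large batches are needed. For Shen's hard predicates a single string already costs $\Omega(n)$ bits. So a cost of $O(n^{1/2+\varepsilon})$ per string requires $m=\Omega(n^{1/2-\varepsilon})$.

### 3.3. Information inequalities

The batch results also limit proofs about a *single* string. Let $y$ have any distribution. Fix a finite list of functions of $y$ that includes $y$ and all $T(y;x)$. A protocol adds one random variable for each edge and each value of the sender's keys, namely the message. The entropies satisfy these constraints:

- The joint entropies of the listed functions of $y$ have their actual values.
- For every $x$, each message has zero entropy given what its sender receives, and $T(y;x)$ has zero entropy given what the sink receives.
- Each message on $e$ has entropy at most $\gamma_e$.

Treat the joint entropies as unknown real numbers. Say that the capacities are *refuted by entropy* if these constraints contradict the valid homogeneous linear information inequalities. Non-Shannon inequalities are allowed, and so are conditional inequalities with homogeneous linear premises.

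**Corollary.** *If $\gamma$ satisfies the cut conditions, then $4(3L+3)^r\gamma$ is not refuted by entropy for any predicate or any distribution of $y$. If $\gamma$ violates them, it is refuted by entropy for some lookup with uniform data.*

*Proof.* Run the protocol of Theorem 2(i) on $m$ independent copies of $y$. Replace each listed function by the tuple of its $m$ values, and divide all joint entropies by $m$. The resulting numbers satisfy the three constraints with the enlarged capacities. They are proportional to the entropies of actual random variables, so they also satisfy all the allowed inequalities.

The second claim is the lower bound of Theorem 2, with subadditivity of entropy in place of counting. ∎

In this sense Shen's lookup bound has a counterpart in Shannon's theory, while his linear bound does not.

## 4. Applications to cellular automata

In the non-uniform automata of [1], each point of the space-time diagram has its own transition function. Pad the input so that it occupies the cells $-p,\dots,p$. An answer that appears in cell $0$ at time $p+d$ has *delay* $d$. Shen showed that lookup cannot be computed with delay $o(\sqrt n)$.

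Write $m$ data strings on parallel tracks between $x$ and $z$, and allow $O(m)$ bits per cell. Shen's argument still applies, because both sides of its inequality are multiplied by $m$. In this model the bound cannot be improved for any predicate that is linear in the data. This includes the candidates $y(x\oplus z)$ and $y(x+z\bmod2^k)$ discussed in [1].

**Theorem 4.** *Let $T$ and $m$ be as in Theorem 1, and let $T$ be $\mathbb F_2$-linear in $y$ for all fixed $x,z$. Then a non-uniform automaton with $O(m)$ bits per cell computes $T^{[m]}$ with delay $\lceil2\sqrt n\rceil$.*

*Proof.* For fixed keys, the messages of Theorem 1 (apart from the keys themselves) are linear in the data, and the answer is linear in the messages. Cut each message into $d=\lceil2\sqrt n\rceil$ words of at most $m$ bits.

Let a copy of the input travel left at unit speed. For $j=1,\dots,d$, let an empty register start in cell $-p-j$ and travel right at unit speed. At time $\lceil(i+p+j)/2\rceil\le p+j$ it reads the symbol that started in cell $i$. So it reads the input in order, at most two symbols per step. It stores $x$, and then adds up the contributions of the data cells to the $j$th word of the first message.

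This register reaches cell $0$ at time $p+j$, together with a symmetric register that carries $z$ and the $j$th word of the second message. Cell $0$ adds their contribution to the answer. A cell holds at most two input symbols, two registers and a partial answer. Since $k\le m$, this is $O(m)$ bits. ∎

## 5. Algorithmic information theory

Now let $x,y,z$ and the output all have length $n$, and consider one instance. In the algorithmic version of decomposition, each of the three steps may use a short program that depends on the inputs. Shen proved that messages of total length $3n-O(\log n)$ are necessary for a function found by exhaustive search. He asked for a lower bound, even a weaker one, for an explicit function.

Identify $\mathbb B^n$ with $\mathbb F_{2^n}$, computably in $n$, and let $\mathrm K$ denote Kolmogorov complexity.

**Theorem 5.** *Let $x,y,z\in\mathbb F_{2^n}$ satisfy $\mathrm K(x,y,z)\ge3n-d$ with $d\ge0$, and let $t=xz+y$. If*
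$$\mathrm K(a\mid x,y)<c,\qquad\mathrm K(b\mid y,z)<c,\qquad\mathrm K(t\mid a,b)<c,$$
*then $|a|+|b|\ge3n-18c-6d-O(\log n)$.*

For $c,d=O(\log n)$ this matches the trivial upper bound $3n$ up to $O(\log n)$. The proof counts pairs of inputs with equal messages, as is done for private simultaneous messages in [13], and uses the usual Kővári–Sós–Turán estimate for points and lines. Zamir [14] studied the same polynomial in a different source coding problem.

**Lemma 2.** *Let $F$ be a field with $q$ elements. Let $a\colon F^2\to A$, $b\colon F^2\to B$ and $t\colon A\times B\to F$ satisfy $t(a(x,y),b(y,z))=xz+y$ for at least $\delta q^3$ triples, where $0<\delta\le1$. Then $|A||B|\ge2^{-18}\delta^6q^3$.*

*Proof.* We may assume $\delta q\ge8$, since otherwise the bound is less than one. Call a triple *good* if the equation holds for it. Call a pair $(x,y)$ or $(y,z)$ *rich* if it belongs to at least $\delta q/4$ good triples. The set $G$ of good triples in which both pairs are rich has at least $\delta q^3/2$ elements.

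Fix $y$ and $\alpha\in A$. In a good triple with $a(x,y)=\alpha$ and $z\ne0$, the value of $z$ determines $x=(t(\alpha,b(y,z))-y)/z$. A rich pair has at least $\delta q/8$ such $z$. So at most $8/\delta$ rich pairs $(x,y)$ have this $y$ and this $\alpha$.

We can therefore divide the rich pairs $(x,y)$ into at most $u=8|A|/\delta$ classes, so that within a class $a$ is constant and the $y$'s are distinct. Subdivide these into classes of size at most $\lceil q^2/u\rceil$. There are now at most $2u$ classes, and at most $q^4/u$ ordered pairs of distinct elements lie in a common class. Treat the rich pairs $(y,z)$ in the same way, with $v=8|B|/\delta$.

A *collision* is an ordered pair of triples $(x,y,z),(x',y',z')\in G$ for which both classes agree. By the Cauchy–Schwarz inequality, there are at least
$$\frac{|G|^2}{4uv}\ge\frac{\delta^2q^6}{16uv}$$
collisions. If $y=y'$, the two triples coincide, so there are at most $q^3$ collisions of this kind.

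Fix $y\ne y'$. Let $P$ be the set of $(x,x')$ such that $(x,y)$ and $(x',y')$ lie in one class. Define the set $Q$ of pairs $(z,z')$ similarly. In both sets the first component determines the second, so $|P|,|Q|\le q$. Every collision gives a solution in $P\times Q$ of
$$xz-x'z'=y'-y.$$
The right side is nonzero, so two distinct elements of $Q$ have at most one common solution $(x,x')$. If $J$ is the number of solutions, the Cauchy–Schwarz inequality and the bound $J\le q|Q|$ give
$$J^2\le|P|\,(J+|Q|^2)\le2q|P||Q|.$$

Summed over all $y\ne y'$, the sizes $|P|$ give at most $q^4/u$, and the sizes $|Q|$ give at most $q^4/v$. One more application of Cauchy–Schwarz yields
$$\frac{\delta^2q^6}{16uv}\le q^3+\frac{\sqrt{2q}\,q^4}{\sqrt{uv}}.$$
With $\theta=uv/q^3$, this says $\delta^2/16\le\theta+\sqrt{2\theta}$. If $\theta\le1$, the right side is at most $3\sqrt\theta$. So in every case $\theta\ge\delta^4/48^2$. Finally, $|A||B|=\delta^2\theta q^3/64\ge2^{-18}\delta^6q^3$. ∎

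*Proof of Theorem 5.* We may assume $c,|a|,|b|\le3n$. Fix three programs of length less than $c$ that witness the hypotheses. Let $U$ be the set of triples on which the first two programs produce strings of lengths $|a|$ and $|b|$, and the third program turns these strings into the correct value.

The set $U$ contains $(x,y,z)$, and it can be enumerated from $3c+O(\log n)$ bits of information. Describing our triple by its position in the enumeration gives
$$3n-d\le\log|U|+3c+O(\log n).$$
So $\delta=|U|/2^{3n}$ satisfies $\log(1/\delta)\le3c+d+O(\log n)$. Turn the three programs into total functions with outputs of the required lengths, choosing arbitrary values where necessary, and apply Lemma 2. ∎

### Remarks and questions

**1.** Our batches share their keys. What is the worst-case cost per instance when every instance has its own independent keys of length $O(\log n)$? Theorem 2 does not cover this case.

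**2.** For two channels, Theorem 1 loses only a constant factor. Can the factor $O(\log^rn)$ in Theorem 2 be replaced by a constant that depends only on $r$?

**3.** Theorem 2 needs one node that sees all the data. A cellular automaton has no such node at the start, which is why Theorem 4 assumes linearity. Can a nonlinear predicate exploit this and give an explicit delay bound above $\sqrt n$?
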